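# Bouncing Messages Without Waiting: Asynchronous Generalized Inference Under Shearer's Condition

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

On a tree, belief propagation (BP) [Pearl, 1988] reaches the correct marginals whatever the order of its updates, provided that no message is neglected forever. Generalized inference is more delicate. Its goal is the distribution closest in KL-divergence to a tree-structured prior, among those with prescribed marginals at certain clamped nodes. [Teh and Welling, 2001] solved this problem with IPF-BP, in which a message arriving at a clamped node is "bounced" back by a step of iterative proportional fitting (IPF). Their main theorem says that some ordering of the updates converges. The ordering is serial: each bounce waits until news of the previous one has crossed the tree. They also point to generalized iterative scaling [Darroch and Ratcliff, 1972], which makes several damped bounces at once but again needs up-to-date messages before every batch.

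IPF-BP has since become a standard solver for multi-marginal optimal transport [Singh et al., 2020, Haasler et al., 2021]. Complexity bounds are known for random serial orders [Fan et al., 2022] and linear rates for cyclic ones [Carlier, 2022]. Arbitrary serial orders fall under the theory of Bregman projections [Bauschke and Borwein, 1997]. All of these proofs need each bounce to see the true current marginal. [Fan et al., 2024] obtain a parallel algorithm by changing the entropy term, and with it the solution. [Kulcsar et al., 2025] allow bounded delays, but only for two marginals and a positive kernel.

Outdated information has long been studied in optimization [Bertsekas and Tsitsiklis, 1989], where step sizes can be adapted to the delays [Wu et al., 2022]. These analyses measure smoothness in a fixed norm, and comparing an IPF step with a gradient step introduces constants that depend on the potentials and the targets. The delay-tolerant Bregman method of [Chraibi et al., 2024] is a different algorithm, built for sums of losses. We know of no model-independent guarantee for IPF-BP with outdated messages and three or more clamped nodes.

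In this paper we give one, for arbitrary schedules. Let each bounce be damped by an exponent, and call two bounces concurrent if neither has heard of the other. We show that IPF-BP converges whenever the exponents satisfy Shearer's condition for the graph of concurrent bounces. This is the condition that describes the exact range of the Lovász local lemma [Shearer, 1985, Scott and Sokal, 2005]. It involves neither the potentials nor the targets, and delays may be unbounded. The theorem of Teh and Welling is the case in which the graph has no edges, and generalized iterative scaling is the case of disjoint cliques. We also show that Shearer's condition is exactly the criterion for stability uniformly over all models and all smaller exponents.

We then turn to the fully parallel schedule, in which every message is updated in every round. For $k\ge3$ clamped leaves at mutual distance at most $D$, the largest exponent that works for all models is of order $1/(kD)$. Below the Kesten–Stigum threshold, an exponent independent of the tree suffices and the number of rounds is logarithmic in its size. Above that threshold every fixed exponent is linearly unstable on some tree.

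## 2 Asynchronous IPF-BP as Geometric Averaging

Let $T$ be a tree whose nodes carry variables with finitely many states, and let

$$P(x)\propto\prod_{(uv)}\Psi_{uv}(x_u,x_v)\prod_u\Psi_u(x_u)\tag{1}$$

with nonnegative potentials. Write $N(u)$ for the neighbors of $u$ and $d(u,v)$ for distance. Each clamped node $i\in V$ has a target $\hat b_i$, and the other nodes are hidden. A distribution $R$ is feasible if $KL(R\|P)<\infty$ and its marginals satisfy $R_i=\hat b_i$ for all $i\in V$. We assume that one exists, which is automatic for positive potentials. Let $Q^*$ be the unique feasible minimizer of $KL(\cdot\|P)$.

We make two reductions. First, we delete the states with $\hat b_i(x_i)=0$ and renormalize $P$, which does not change $Q^*$. Second, following [Teh and Welling, 2001], we cut $T$ into segments at the clamped nodes. Updates in different segments do not interact. By the chain rule, the divergence of a feasible $R$ is at least a constant plus the sum of the divergences on the segments, with equality when $R$ is the Markov gluing of its segment marginals. So $Q^*$ is glued from the segment solutions, and everything below applies to each segment separately. From now on $V$ consists of $k\geq1$ leaves and the targets are positive.

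### 2.1 Damped IPF-BP

Each directed edge carries a message $M_{uv}(x_v)$, and each clamped leaf a multiplier $\Lambda_i(x_i)$. Put $\Lambda_u=1$ at hidden nodes. The beliefs are

$$b_u\propto\Psi_u\Lambda_u\prod_{w\in N(u)}M_{wu},\qquad b_{uv}\propto\Psi_{uv}\Psi_u\Lambda_u\Psi_v\Lambda_v\prod_{w\in N(u)\setminus v}M_{wu}\prod_{w\in N(v)\setminus u}M_{wv}.\tag{2}$$

In particular $b_i$ is a computed quantity, which need not equal $\hat b_i$. A message leaving a hidden node is updated by the BP rule

$$M_{uv}(x_v)\leftarrow\sum_{x_u}\Psi_{uv}(x_u,x_v)\Psi_u(x_u)\prod_{w\in N(u)\setminus v}M_{wu}(x_u).\tag{3}$$

A message leaving a clamped leaf is updated by a *bounce* with exponent $\eta\in(0,1]$:

$$\Lambda_i\leftarrow\Lambda_i\,(\hat b_i/b_i)^{\eta},\qquad\text{then}\qquad M_{iu}(x_u)\leftarrow\sum_{x_i}\Psi_{iu}(x_i,x_u)\Psi_i(x_i)\Lambda_i(x_i).\tag{4}$$

Constant factors in messages and multipliers are immaterial. For $\eta=1$ these are the updates of Teh and Welling.

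A *schedule* specifies, for each time $t=1,2,\dots$, a set of directed edges to be updated simultaneously from the values at time $t-1$. It is *fair* if every directed edge occurs infinitely often.

We start with $\Lambda_i=1$ and any nonnegative messages such that $M_{uv}(x_v)>0$ whenever $P_v(x_v)>0$. The updates preserve this property. Feasibility gives $P_i>0$, so $b_i>0$ and (4) is well defined. The start is *exact* if the initial messages are the converged BP messages of $P$.

### 2.2 The view from a node

Let bounce $m$ take place at leaf $i_m$ and time $t_m$, with exponent $\eta_m$. It has *reached* node $u$ by time $t\ge t_m$ if the edges of the path from $i_m$ to $u$ were updated in order, at strictly increasing times in $[t_m,t]$. The *view* $S_t(u)$ is the set of bounces that have reached $u$ by time $t$.

Put $S_m=S_{t_m-1}(i_m)$, and write $l\prec m$ if $l\in S_m$. This is the happened-before relation of [Lamport, 1978]. Distinct bounces are *concurrent* if neither precedes the other. A set $S$ of bounces is *closed* if $m\in S$ implies $S_m\subseteq S$.

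Let $r_m(x_{i_m})$ be a positive multiple of the ratio $\hat b_i/b_i$ used by bounce $m$. For a finite set $S$ define

$$\mu^S=P\prod_{m\in S}r_m^{\eta_m},\qquad Z(S)=\sum_x\mu^S(x),\qquad Q^S=\mu^S/Z(S).\tag{5}$$

We fix the multiples, recursively in time, so that $\nu_m=\mu^{S_m}r_m$ has total mass one. All these measures have the same support as $P$.

**Lemma 1** *The relation $\prec$ is a strict partial order, and every view is closed. After an exact start, the beliefs $b_u$ and $b_{uv}$ at time $t$ are marginals of $Q^{S_t(u)}$ and $Q^{S_t(u)\cup S_t(v)}$ respectively. After any start, this holds for all large $t$ if the schedule is fair.*

**Proof.** Suppose $l\prec m$ and $m\in S_t(u)$. Joining the two paths gives a walk from $i_l$ to $u$ whose edges are updated at increasing times. In a tree, such a walk crosses the edges of the path from $i_l$ to $u$ in order. Hence $l\in S_t(u)$, which proves closedness and transitivity.

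We claim that $M_{wu}$ at time $t$ is the converged BP message of $Q^{S_t(u)}$. Only bounces on the $w$ side of the edge affect that message. Let $s$ be the time of its last update. If $w$ is hidden, such a bounce has reached $u$ by time $t$ exactly when it had reached $w$ by time $s-1$. The claim then follows from the claim for the inputs of (3). If $w$ is clamped, it is immediate from (4). After an exact start it also holds for messages not yet updated, so induction on time proves it. After any other start, induct on the size of the subtree behind the edge: once the claim holds permanently for the inputs, it holds from the next update on.

The statements about beliefs now follow from (2). For $b_{uv}$, note that a bounce on the $u$ side that has reached $v$ has also reached $u$. □

Call bounce $m$ *regular* if the belief it reads is the marginal of $Q^{S_m}$. Under a fair schedule all but finitely many bounces are regular, and after an exact start all are. For a regular bounce at $i$ we have $r_m=\hat b_i/\mu_i^{S_m}$, so $\nu_m$ has marginal $\hat b_i$. The *gain* of a bounce at $i$ is $\gamma_m=E_{\hat b_i}\log r_m$, and for a regular one

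$$\gamma_m=KL(\hat b_i\|Q_i^{S_m})-\log Z(S_m).\tag{6}$$

### 2.3 Shearer's condition

For a finite set $A$ of bounces, write $\eta(A)=\sum_{m\in A}\eta_m$ and

$$q(A)=\sum_{\text{chains }B\subseteq A}\ \prod_{m\in B}(-\eta_m),\tag{7}$$

where the empty chain contributes 1. The chains of $\prec$ are the independent sets of the concurrency graph, so $q$ is its independence polynomial at $-\eta$. We say that *Shearer's condition* holds if $q(A)\ge0$ for every finite $A$. This is the usual condition with its boundary included.

Sorting chains by whether they contain a given $m\in A$, or by their least element, gives

$$q(A)=q(A\setminus m)-\eta_m\,q(\{l\in A:l\prec m\text{ or }l\succ m\}),\tag{8}$$

$$q(A)=1-\sum_{m\in A}\eta_m\,q(A_{\succ m}),\qquad A_{\succ m}=\{l\in A:l\succ m\}.\tag{9}$$

Suppose $q\geq0$ on all subsets of $A$. By (8), $q$ is then nonincreasing under inclusion on these subsets. Using (8) again gives $q(A)\le(1-\eta_m)q(A\setminus m)$. Together with (9), this yields

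$$1-\eta(A)\le q(A)\le e^{-\eta(A)}.\tag{10}$$

For a serial schedule $q(A)=\prod_{m\in A}(1-\eta_m)$, so no damping is required. If bounces come in simultaneous batches, each of which has heard of all earlier batches, the condition says that the exponents in each batch sum to at most one. The next lemma covers bounded delays. Its proof is the usual local lemma induction, and its constant appears in [Liggett et al., 1997].

**Lemma 2** *Number the bounces compatibly with $\prec$, and suppose that $m\prec n$ whenever $m<n-\ell$. If every exponent is at most $\ell^\ell/(\ell+1)^{\ell+1}$, Shearer's condition holds. In particular, exponents at most $1/(e(\ell+1))$ suffice.*

**Proof.** Let $z=1/(\ell+1)$, so that $\eta_n\le z(1-z)^\ell$. We show by induction on $n=\max A$ that $q(A)\ge(1-z)q(A\setminus n)$. By the induction hypothesis, $q$ is nonnegative, and hence nonincreasing, on subsets of $\{1,\dots,n-1\}$. Let $A'=\{m\in A:m<n-\ell\}$. Then $q(A\cap S_n)\le q(A')$ and $q(A\setminus n)\ge(1-z)^\ell q(A')$. So $\eta_nq(A\cap S_n)\le z\,q(A\setminus n)$, and (8) completes the induction. □

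### 2.4 Convergence of IPF-BP

[Darroch and Ratcliff, 1972] controlled a simultaneous update by writing it as a geometric mean of single IPF updates. With outdated messages, a view turns out to be a geometric mean of the prior and all the undamped updates $\nu_m$ in its past. The weights are given by $q$.

**Lemma 3** *Assume Shearer's condition. Let $S$ be finite and closed, and put $\alpha_m=\eta_m\,q(S_{\succ m})$ for $m\in S$. Then*

$$-\log Z(S)=q(S)\,KL(Q^S\|P)+\sum_{m\in S}\alpha_m\,KL(Q^S\|\nu_m).\tag{11}$$

*In particular $Z(S)\le1$, and every regular bounce has $\gamma_m\ge0$.*

**Proof.** Equation (9) with $A=S$ gives $q(S)+\sum_m\alpha_m=1$. With $A=S_{\succ l}$, and using transitivity, it gives $q(S_{\succ l})=1-\sum_{m\in S_{\succ l}}\alpha_m$. Multiplying by $\eta_l$, we get

$$\alpha_l+\eta_l\sum_{m\in S_{\succ l}}\alpha_m=\eta_l .$$

Since $S$ is closed, the measures $\nu_m=P\,r_m\prod_{l\prec m}r_l^{\eta_l}$ with $m\in S$ involve only bounces in $S$. Comparing the exponents of $P$ and of each $r_l$ shows that

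$$\mu^S=P^{\,q(S)}\prod_{m\in S}\nu_m^{\alpha_m}.$$

Substituting this into $-\log Z(S)=E_{Q^S}\log(Q^S/\mu^S)$ gives (11). Every term on its right is nonnegative, and the last claim follows from (6). □

**Theorem 1** *Consider any fair schedule whose exponents satisfy Shearer's condition and have an infinite sum at each clamped leaf. Then, from any start, all the beliefs (2) converge to the marginals and pairwise marginals of $Q^*$. Moreover, for every finite closed $S$,*

$$\sum_m\eta_m\gamma_m=KL(Q^*\|P),\qquad KL(Q^*\|Q^S)\le\sum_{m\notin S}\eta_m\gamma_m.\tag{12}$$

*After an exact start, every view $S$ therefore satisfies $KL(Q^*\|Q^S)\le KL(Q^*\|P)$.*

**Proof.** We first number the bounces so that each has missed only a bounded total exponent. We then show that what it has missed becomes negligible. Finally we identify the limit, adapting the cluster point argument used for serial projections [Csiszár, 1975, Bauschke and Borwein, 1997].

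*Numbering.* Let $S,S'$ be finite closed sets with $\eta(S)\le\eta(S')$, and put $A=S\setminus S'$ and $B=S'\setminus S$. By closedness, every element of $A$ is concurrent with every element of $B$. Since $\eta(A)\le\eta(B)$, (10) gives

$$0\le q(A\cup B)=q(A)+q(B)-1\le2e^{-\eta(A)}-1.$$

Hence $\eta(S\setminus S')\le\log2$.

Number the bounces $1,2,\dots$ in nondecreasing order of $\eta(S_m)$. This is possible because $S_m$ contains all earlier bounces of the same leaf, so only finitely many $m$ have $\eta(S_m)$ below any given bound. The numbering is compatible with $\prec$, because $l\prec m$ implies $\eta(S_l)<\eta(S_m)$. Put

$$\mu_n=\mu^{\{1,\dots,n\}},\qquad W_n=\{1,\dots,n-1\}\setminus S_n.$$

If $m$ is the last bounce of some leaf among $1,\dots,n-1$, then the bounces of that leaf in $W_n$ lie in $(S_m\setminus S_n)\cup\{m\}$. Therefore

$$\eta(W_n)\le k(1+\log2)\le2k.\tag{13}$$

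*The missed bounces.* Write $g_m=\log r_m$. For a distribution $R$ with $KL(R\|P)<\infty$ and a finite closed $S$, define $K(R,S)=\sum_xR\log(R/\mu^S)$. Then

$$K(R,S)=KL(R\|P)-\sum_{m\in S}\eta_mE_Rg_m=KL(R\|Q^S)-\log Z(S).\tag{14}$$

By Lemma 3, $K(R,S)\ge KL(R\|Q^S)\geq0$. For feasible $R$ we have $E_Rg_m=\gamma_m$. So the partial sums of $\sum\eta_m\gamma_m$ are at most $KL(Q^*\|P)$. Its terms are eventually nonnegative, so the series converges.

For a regular bounce at $i$ we have $E_{\hat b_i}e^{-g_m}=Z(S_m)\le1$, and hence $\gamma_m\ge E_{\hat b_i}[g_m+e^{-g_m}-1]$. Now $y+e^{-y}-1\ge y^2/(2+|y|)$ for all real $y$, and the targets are positive. So there is a constant $C$ such that

$$\|g_m\|_\infty\le C(\gamma_m+\sqrt{\gamma_m}).\tag{15}$$

By fairness each bounce lies in only finitely many $W_n$, so $s_n=\sum_{m\in W_n}\eta_m\gamma_m\to0$. For large $n$, (13), (15) and the Cauchy–Schwarz inequality give, on the support of $P$,

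$$\left|\log\frac{\mu_{n-1}}{\mu^{S_n}}\right|\le\sum_{m\in W_n}\eta_m\|g_m\|_\infty\le C\big(s_n+\sqrt{2ks_n}\big)\to0.\tag{16}$$

*A feasible cluster point.* Since $\sum\eta_n=\infty$, we have $\gamma_n\to0$ along a subsequence. Along it $Z(S_n)\to1$, by (6). By (16), some subsequence of $(\mu_n)$ then converges to a probability distribution $R$, with support inside that of $P$. The numbers $K_n=K(R,\{1,\dots,n\})$ tend to zero along this subsequence.

Suppose that $J=\{i\in V:R_i\ne\hat b_i\}$ is not empty. If $K_{n-1}$ is small and $n$ is large, then $Q^{S_n}$ is close to $R$, by (14), Pinsker's inequality and (16). In view of (6), there are $\zeta,c>0$ such that for all large $n$,

$$K_{n-1}\le\zeta\ \text{ and }\ i_n\in J\quad\Longrightarrow\quad\gamma_n\ge c.\tag{17}$$

In that situation (14) and (15) give $K_n\le K_{n-1}+C'\eta_n\gamma_n$, where $C'=C(1+c^{-1/2})$. If instead $i_n\notin J$, then $K_n=K_{n-1}-\eta_n\gamma_n\le K_{n-1}$.

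Choose a large $n_0$ with $K_{n_0}\le\zeta/2$ and $C'\sum_{n>n_0}\eta_n\gamma_n\le\zeta/2$. By induction, $K_n\le\zeta$ for all $n\ge n_0$. Every later bounce in $J$ thus has gain at least $c$. The exponents of these bounces have an infinite sum, which contradicts the convergence of $\sum\eta_n\gamma_n$. So $R$ is feasible.

*The limit.* Passing to the limit along the subsequence in (14) gives

$$KL(R\|P)=\sum_m\eta_m\gamma_m\le KL(Q^*\|P).$$

Hence $R=Q^*$, which proves the identity in (12). Now (14) reads $K(Q^*,S)=\sum_{m\notin S}\eta_m\gamma_m$, which proves the inequality. By fairness, the view of each node eventually contains any given bounce. Lemma 1 and (12) then give convergence of the beliefs. After an exact start all gains are nonnegative, which gives the last claim. □

The assumption of infinite sums cannot be dropped. If the variables are independent, each bounce multiplies the error in $\log\Lambda_i$ by exactly $1-\eta_m$, up to an additive constant.

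### 2.5 Necessity of Shearer's condition

Theorem 1 gives stability uniformly over models: if the prior is nearly correct, then after an exact start every belief stays nearly correct. This survives any lowering of the exponents. Indeed, $q$ is affine in each exponent, so the new value of $q(A)$ is a convex combination of old values $q(A')$ with $A'\subseteq A$. When Shearer's condition fails, no such guarantee is possible, however weak.

**Theorem 2** *Fix a tree, a clamped leaf $i$, a fair schedule, and exponents that violate Shearer's condition. After lowering finitely many exponents, there is a time $t$ with the following property. For every $\varepsilon>0$ there is a binary model with positive potentials and $KL(Q^*\|P)<\varepsilon$ in which, after an exact start, $b_i$ at time $t$ is at total variation distance more than $1-\varepsilon$ from $\hat b_i$. No lowering is needed if some view of $i$ already has $q<0$.*

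**Proof.** Take $A$ with $q(A)<0$, and a time $t$ at which $A\subseteq S_t(i)$. As the exponents in $S_t(i)\setminus A$ tend to zero, $q(S_t(i))$ tends to $q(A)$. So we may assume that $q(S_t(i))<0$.

First let every edge potential be the $2\times2$ identity matrix, so that all variables equal a single bit. Give this bit prior log-odds $-\sqrt L-L$, and give every target log-odds $-\sqrt L$. Then $KL(Q^*\|P)\le Le^{-\sqrt L}$.

We claim that $Q^S$ has log-odds $-\sqrt L-Lq(S)$ for every finite closed $S$. This is true for the empty set. If $m$ is maximal in $S$, then by induction bounce $m$ adds $\eta_mLq(S_m)$ to the log-odds, while (8) gives $q(S)=q(S\setminus m)-\eta_mq(S_m)$. This proves the claim.

As $L\to\infty$, the belief at time $t$ therefore concentrates on 1, while the target concentrates on 0. Fix a large $L$ and replace the zeros in the potentials by a small positive number. The belief at time $t$ changes continuously. The new minimum divergence is at most the divergence of the old $Q^*$ from the new prior, which also changes continuously. □

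## 3 Parallel Extension to IPF-BP

In the *parallel schedule* every directed edge is updated in every round, and all bounces use the same exponent $\eta$. Let $k\ge2$, and let $D$ be the largest distance between clamped leaves. Write $(i,t)$ for the bounce of leaf $i$ in round $t$. For distinct bounces, $(j,s)\prec(i,t)$ exactly when $t-s\ge d(i,j)$.

### 3.1 Arbitrary potentials

Different leaves hold different views, so small errors at the individual leaves need not describe any one distribution. Identity (11) resolves this, since it lets the gain of a single bounce control all the constraints at once.

**Theorem 3** *If $\eta\le1/(ekD)$, parallel IPF-BP converges to the marginals of $Q^*$ for every model. After an exact start, any $n$ rounds $t\geq D+1/(\eta k)$ contain a bounce $m$ for which*

$$\sum_{j\in V}KL(Q_j^{S_m}\|\hat b_j)\le\frac{2\,KL(Q^*\|P)}{\eta n}.\tag{18}$$

**Proof.** Number the bounces round by round. Lemma 2 applies with $\ell=kD-1$, and Theorem 1 gives convergence.

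Let $m=(i,t)$ with $t\ge D+1/(\eta k)$, and let $S=S_m$. The last bounce of leaf $j$ in $S$ is made in round $s_j=t-d(i,j)$ for $j\ne i$, and in round $s_i=t-1$ for $j=i$. No leaf lies in the interior of a path, so $s_{j'}-s_j<d(j,j')$ whenever $j\ne j'$. Hence, within $S$, the bounce $(j,s_j-a)$ precedes at most $a$ bounces of each leaf. By (10), its weight in Lemma 3 is at least $\eta(1-\eta ka)$.

Since $s_j\ge1/(\eta k)$, the weights of the bounces of leaf $j$ sum to at least

$$\sum_{0\le a<1/(\eta k)}\eta(1-\eta ka)\ \ge\ \int_0^{1/(\eta k)}\eta(1-\eta ka)\,da=\frac1{2k}.$$

For a bounce $l$ at $j$, marginalizing gives $KL(Q^S\|\nu_l)\ge KL(Q^S_j\|\hat b_j)$. So (11) and (6) yield

$$\sum_{j\in V}KL(Q^S_j\|\hat b_j)\le-2k\log Z(S)\le2k\gamma_m .$$

By (12), one of the $kn$ bounces in question has $\gamma_m\le KL(Q^*\|P)/(\eta kn)$. □

### 3.2 Weak potentials

When correlations decay along the tree, distant bounces interfere little, and far less damping is needed. Suppose that the potentials are positive, that every node has at most $\delta+1$ neighbors with $\delta\geq1$, and that on every edge

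$$\Psi_{uv}(x,y)\Psi_{uv}(x',y')\le e^{\Delta}\,\Psi_{uv}(x,y')\Psi_{uv}(x',y).\tag{19}$$

Let $\tau=\tanh(\Delta/4)$ be the contraction coefficient of [Birkhoff, 1957]. For Ising potentials, $\delta\tau^2=1$ is the threshold of [Kesten and Stigum, 1966]. To avoid a preliminary pass through the tree, we use here the local initialization

$$M_{uv}(x_v)=\sum_{x_u}\Psi_{uv}(x_u,x_v),\qquad\Lambda_i=\frac{\hat b_i}{\Psi_iM_{ui}}\quad\text{for }N(i)=\{u\}.\tag{20}$$

**Theorem 4** *Suppose that $\delta\tau^2<1$. There are $\eta_0,c,C>0$, depending only on $\Delta$ and $\delta$, such that the following holds for $\eta\le\eta_0$. After $t$ parallel rounds from (20), the distribution $Q^{(t)}\propto P\prod_i\Lambda_i$ satisfies*

$$KL(Q^*\|Q^{(t)})\le C\,|T|\,e^{-c\eta t},\tag{21}$$

*where $|T|$ is the number of nodes.*

**Proof.** We treat the iteration as a descent method with delays, in the manner of [Bertsekas and Tsitsiklis, 1989], and bound the effect of the delays by correlation decay. The constants $c,C$ depend only on $\Delta$ and $\delta$, and may change between lines. Write $\lambda_i=\log\Lambda_i$ and $Q^\lambda\propto P\prod_ie^{\lambda_i}$. By positivity and the Lagrange conditions, $Q^*=Q^{\lambda^*}$ for some $\lambda^*$.

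*An invariant region.* Every message from $u$ to $v$ is a positive combination of the functions $\Psi_{uv}(x_u,\cdot)$. By (19), the log-ratio of any two such combinations has oscillation at most $\Delta$. Let $\mathcal K$ be the set of $\lambda$ for which each $\hat b_i/(\Psi_i\Lambda_i)$ is a weighted geometric mean of such combinations for the edge into $i$. This is a product of convex sets. It contains $\lambda^*$ and, by (4) and (20), every iterate $\lambda^t$. On $\mathcal K$,

$$e^{-\Delta}\le Q_i^\lambda/\hat b_i\le e^{\Delta},\tag{22}$$

and this remains true if the potentials of hidden nodes are changed.

*Correlation decay.* Take any model with the given edge potentials. Two conditional laws of $X_v$, given different values of a neighbor $X_u$, have a log-ratio of oscillation at most $\Delta$. Their total variation distance is therefore at most $\tanh(\Delta/4)=\tau$. So conditional expectation across an edge shrinks oscillations by a factor $\tau$. Crossing the edge and returning is a self-adjoint operator, whose eigenvalues on centered functions are then at most $\tau^2$. By the Markov property,

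$$\operatorname{sd}\big(E[f(X_v)\mid X_u]\big)\le\tau^{d(u,v)}\operatorname{sd}\big(f(X_v)\big).\tag{23}$$

Let $A_r$ be the 0–1 matrix of pairs of nodes at distance $r$. Root $T$ at a leaf and let $U$ be the child-to-parent matrix, whose operator norm is at most $\sqrt\delta$. Entrywise, $A_r\le\sum_{a=0}^rU^a(U^\top)^{r-a}$. Hence, with $\theta=\tau\sqrt\delta<1$,

$$\tau^r\|A_r\|\le(r+1)\theta^r.\tag{24}$$

*The objective.* For families $f=(f_i)_{i\in V}$, taken modulo constants, use the inner product $\langle f,f'\rangle=\sum_i\operatorname{Cov}_{\hat b_i}(f_i,f'_i)$. Let $\Phi(\lambda)=KL(Q^*\|Q^\lambda)$. Its second derivative in direction $f$ is $\operatorname{Var}_{Q^\lambda}(\sum_if_i)$. On $\mathcal K$ this is at most $C\|f\|^2$, by (22)–(24).

It is also at least $c\|f\|^2$. Indeed, the clamped leaves are independent given the hidden nodes, so by (23) the expected conditional variance is at least $(1-\tau^2)\sum_i\operatorname{Var}_{Q^\lambda}f_i$. If $T$ is a single edge, (23) gives the same bound with $1-\tau$ in place of $1-\tau^2$. In either case (22) completes the estimate.

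Put $G_i(\lambda)=\log(\hat b_i/Q_i^\lambda)$. The gradient of $\Phi$ has components $e^{-G_i}-1$, and $|G_i|\le\Delta$ on $\mathcal K$. Thus

$$\langle\nabla\Phi,G\rangle\le-e^{-\Delta}\|G\|^2,\qquad\|\nabla\Phi\|\le e^\Delta\|G\|,\qquad\Phi\le C\|G\|^2,\tag{25}$$

where the last bound follows from strong convexity. In particular $\Phi(\lambda^0)\le C|T|$.

*The delays.* Write $\lambda^t=\lambda^{t-1}+\eta g^t$, where $g_i^t=\log(\hat b_i/b_i)$ is the value read in round $t$. Set $\lambda^s=\lambda^0$ and $g^s=0$ for $s\le0$. We must bound the error $\xi^t=g^t-G(\lambda^{t-1})$.

For $t\ge2$, unroll (3) back to the initial messages. The belief read by leaf $i$ is its marginal in the following model. The log-multipliers are $\lambda_i^{t-1}$ at $i$ and $\lambda_j^{t-d(i,j)}$ at each $j\ne i$. In addition, each hidden node at distance $t-1$ from $i$ carries an extra potential. This is the product, over its neighbors farther from $i$, of the initial incoming message divided by the converged message of $Q^{\lambda^0}$. Its logarithm has oscillation at most $\delta\Delta$.

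Interpolate the log-potentials linearly between this model and $Q^{\lambda^{t-1}}$. The derivative of the log-marginal at $i$ in direction $f(x_u)$ is $E[f\mid X_i]-Ef$. By (22) and (23),

$$\operatorname{sd}_{\hat b_i}(\xi_i^t)\le C\eta\sum_{j\in V\setminus i}\tau^{d(i,j)}\sum_{s=1}^{d(i,j)-1}\operatorname{sd}_{\hat b_j}(g_j^{t-s})+C\tau^{t-1}\,\#\{u:d(u,i)=t-1\}.$$

This holds for $t=1$ as well, since $g^1=0$. Let $\sigma=(1+\theta)/2$. By (24),

$$\|\xi^t\|\le C\eta\sum_{s\ge1}\sigma^s\|g^{t-s}\|+C\sigma^t\sqrt{|T|}.$$

With $Y_t=\sum_{s\ge0}\sigma^s\|g^{t-s}\|^2$, the Cauchy–Schwarz inequality gives

$$\|\xi^t\|^2\le C\eta^2Y_{t-1}+C|T|\sigma^t.\tag{26}$$

*Descent.* Abbreviate $G=G(\lambda^{t-1})$. For small $\eta_0$, Taylor's formula, (25) and Young's inequality give

$$\Phi(\lambda^t)\le\Phi(\lambda^{t-1})-c\eta\|G\|^2+C\eta\|\xi^t\|^2.$$

Also $Y_t\le\sigma Y_{t-1}+2\|G\|^2+2\|\xi^t\|^2$. By (26), the quantity $L_t=\Phi(\lambda^t)+\eta^2Y_t$ satisfies

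$$L_t\le\Phi(\lambda^{t-1})-(c\eta-2\eta^2)\|G\|^2+(\sigma+C\eta)\,\eta^2Y_{t-1}+C|T|\sigma^t.$$

Decrease $\eta_0$ and use the last bound in (25). We obtain $L_t\le(1-c\eta)L_{t-1}+C|T|\sigma^t$, where we may assume that $1-c\eta\ge(1+\sigma)/2$. Since $L_0\le C|T|$, iterating gives (21). □

With $\eta=\eta_0$, accuracy $\varepsilon$ thus takes $O(\log(|T|/\varepsilon))$ rounds. The constant does not depend on the depth of the tree, the numbers of states, the node potentials or the targets.

## 4 Comparing Light and Heavy Damping

We now compare the exponents of Section 3 with those at which parallel IPF-BP fails.

**Theorem 5** *For the parallel schedule the following hold.*

*(a) With $\eta=1$ and an exact start, the beliefs can fail to converge on a binary star with three leaves and positive potentials.*

*(b) For every $k\ge3$ and even $D$, there is a binary model in which, after an exact start, the beliefs fail to converge to the marginals of $Q^*$ whenever $\pi/((k-2)D)<\eta\le1$.*

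*(c) If $\delta\tau^2>1$, then for every $\eta\in(0,1]$ there is a model with degrees at most $\delta+1$, satisfying (19), whose solution is a linearly unstable fixed point.*

**Proof.** In each example the targets are uniform and the leaves are symmetric. Let $y_t$ be the common log-odds of the multipliers after round $t$. In (a) and (b), $y_t=0$ for $t\le0$.

(a) Take Ising edges with correlation $\tau$, where $1/2<\tau^2<1$, and a center potential with log-odds $h\ne0$. An edge maps log-odds by $F(y)=2\operatorname{artanh}(\tau\tanh(y/2))$. Hence $y_t=f(y_{t-2})$, where $f(y)=-F(h+2F(y))$.

The map $f$ is strictly decreasing and has a unique fixed point $y^*$. As $h\to0$ we have $f'(y^*)\to-2\tau^2$, so $y^*$ is repelling for small $h$. An orbit can then converge only by landing on $y^*$. This is impossible, because $f$ is injective and $f(0)\ne0$. So the belief at the center, which has log-odds $h+3F(y_t)$, does not converge.

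(b) Join $k$ paths of length $D/2$ at a center with log-odds $h\ne0$, and use identity edge potentials. The belief read in round $t$ has log-odds $v_t=h+y_{t-1}+(k-1)y_{t-D}$, and $y_t=y_{t-1}-\eta v_t$. It follows that

$$\sum_{t\ge1}v_tw^t=\frac{hw}{1-(1-\eta)w+\eta(k-1)w^D}.$$

So $(v_t)$ is unbounded if the equation

$$z^{D-1}(z-1+\eta)=-\eta(k-1)\tag{27}$$

has a root with $|z|>1$. Equations of this type are classical [Kuruklis, 1994], and we locate the root directly.

For $\rho\ge1$, the function $\varphi\mapsto(D-1)\varphi+\arg(\rho e^{\mathrm i\varphi}-1+\eta)$ is strictly increasing. It vanishes at $0$ and is at least $\pi$ at $\pi/D$. It therefore equals $\pi$ at a unique $\varphi(\rho)\le\pi/D$, which is continuous in $\rho$. Along the curve $z=\rho e^{\mathrm i\varphi(\rho)}$, the left side of (27) is real and negative. At $\rho=1$ its modulus is at most $\eta+\pi/D<\eta(k-1)$, and the modulus tends to infinity with $\rho$. Hence (27) holds for some $\rho>1$.

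(c) Take the complete $\delta$-ary tree of height $n$ with all leaves clamped, states $\pm1$, constant node potentials, and $\Psi_{uv}=e^{\Delta x_ux_v/4}$. At the solution all messages and multipliers are constant, and each edge multiplies small log-odds by $\tau$. A leaf has $(\delta-1)\delta^{a-1}$ other leaves at distance $2a$, so the linearized iteration is

$$y_t=(1-\eta)y_{t-1}-\eta\sum_{a=1}^n(\delta-1)\delta^{a-1}\tau^{2a}\,y_{t-2a}.$$

The product of its characteristic roots has modulus $\eta(1-1/\delta)(\delta\tau^2)^n$. For large $n$ this exceeds one, so some root lies outside the unit circle. □

The orbit in (a) also arises when messages are updated one at a time, first all inward and then all outward. The remark in [Fan et al., 2024, Section 3.2] that the undamped algorithm converges under any message schedule therefore needs a restriction, such as serial bounces.

## 5 Discussion

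Theorem 1 replaces the existence of a convergent ordering for IPF-BP by a criterion that applies to every fair ordering. For the parallel schedule we have found three regimes.

- Without damping, three clamped leaves are enough for oscillation.
- For arbitrary potentials, $k\ge3$ and even $D$, the threshold for guaranteed convergence lies between $1/(ekD)$ and $\pi/((k-2)D)$.
- Below the Kesten–Stigum threshold, a constant exponent gives convergence in logarithmically many rounds. Above it, no constant exponent is linearly stable on all trees.

Shearer's condition is exact for uniform stability, in the sense of Theorem 2. It is not necessary for convergence in a particular model, as Theorem 4 shows. The worst-case rate (18) has the same order as that of generalized iterative scaling with a pause of $D$ rounds between batches. In that regime the benefit is freedom from synchronization, not speed.

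We have not treated the critical case $\delta\tau^2=1$. It would also be useful to find a form of Shearer's condition that discounts each concurrent pair by the correlation between its leaves, since this might unite Theorems 1 and 4.
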